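\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wsgd}{\hat w^{\rm SGD}}

\title{Local SGD versus All Batch Methods\\ in Overparameterized Linear Regression}
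\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study one-shot averaging in linear regression: $n$ samples are split over $M$ nodes, each node fits a model, and a server averages the models. We prove that one pass of constant stepsize SGD tolerates polynomially more nodes than \emph{every} local method that sees its data only through the empirical risk. This covers all explicit regularizers, all full-batch optimizers and SGD with replacement. It holds under Gaussian noise, where the empirical risk is a sufficient statistic. For a source exponent $s>1$ and no condition on the eigenvalue decay, the best such method is minimax optimal up to order $n^{(s+1)/(2s+1)}$ nodes, and this exponent is sharp. Distributed SGD remains optimal up to $n^{2s/(2s+1)}$ nodes. Under misspecification we also determine the hierarchy between the two extremes. With $q$ minibatches per node the limit is of order $n^{1-1/(2q)}$, and only bounded batch sizes reach the $n/\log n$ nodes that SGD allows.
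\end{abstract}

\section{INTRODUCTION}

Stochastic gradient descent (SGD) regularizes overparameterized models without any penalty term. A basic question is whether a suitable explicit regularizer could always do as well. For least squares on one machine, SGD has been compared with ridge regression \cite{Zou21b} and with gradient descent \cite{Wu25}, and neither side wins on all instances. Under the classical source and capacity conditions, however, SGD has no minimax advantage, because early stopped gradient descent is already optimal.

The question arises again in distributed learning. Here $n$ samples are divided among $M$ nodes and the local estimates are averaged once. Averaging divides the variance by $M$ and leaves the bias unchanged, so a local method is judged by the number of nodes for which it retains the optimal rate. Sufficient conditions on $M$ are known for ridge regression \cite{ZDW15,LGZ17}, spectral methods \cite{GLZ17,BM16} and multi-pass SGD \cite{LC18}. These guarantees \emph{saturate}: beyond a certain smoothness of the target, they allow no further parallelization. Blanchard and M\"ucke \cite{BM16} pointed to the high smoothness regime and to necessary conditions as open problems. The negative results we know of concern particular estimators, such as averaged empirical risk minimizers \cite{SSZ14,RN16} or smoothing splines \cite{SC17}.

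Our starting point is the work of Nguyen, Kirst and M\"ucke \cite{NKM22}. They analyze distributed one-pass SGD (DSGD) and give conditions under which it needs at most a constant factor more samples than distributed ridge regression. We ask whether some other regularizer, or some other way of processing the empirical risk, can match DSGD.

\paragraph{Contributions.}
We show that none can. We call the average a \emph{batch estimator} if each local estimate is an arbitrary function of the local empirical risk. Theorem \ref{thm:lower} gives a lower bound for all batch estimators in the well-specified model. For every polynomial eigenvalue decay, they are polynomially worse than DSGD once the source exponent exceeds one and the number of nodes is large. Saturation is therefore a property of the empirical risk itself. Without a decay condition, we determine the minimax risk of batch estimators up to constants (Corollary \ref{cor:trace}).

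We then consider nodes that see their data through $q$ minibatches of size $b$. Under misspecification, every such method has worst-case risk at least $c\,(64b)^{-2q}$, however many nodes are averaged (Theorem \ref{thm:mini}). The exponent is sharp for every fixed $q$. Thus each additional minibatch removes exactly one order of bias.

\paragraph{Organization.}
Section \ref{sec:setup} introduces the estimators. Section \ref{sec:main} contains the results on batch estimators and a discussion. Section \ref{sec:mini} treats minibatches. All proofs are in the Appendix.

\paragraph{Notation.}
For a positive semidefinite operator $A$ we write $\|w\|_A^2=\ip{w,Aw}$, and $\preceq$ is the semidefinite order. The symbols $\lesssim$, $\gtrsim$, $\simeq$ hide constants that depend only on the parameters of the model class, unless stated otherwise.

\section{SETUP}\label{sec:setup}

\subsection{SGD and linear regression}

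Let $\cH$ be a real separable Hilbert space of infinite dimension. Let $(x,y)\in\cH\times\R$ have law $P$ with finite second moments, and set $H=\E[x\otimes x]$. We assume that $L(w)=\frac12\E(y-\ip{w,x})^2$ has a minimizer and denote the one of minimal norm by $w^*$. Then $\epsilon=y-\ip{w^*,x}$ satisfies $\E[\epsilon x]=0$. The risk of an estimator is
\[
\cR(\hat w,P)=\E\|\hat w-w^*\|_H^2=2\big(\E L(\hat w)-L(w^*)\big).
\]
On $N$ samples, SGD with stepsize $\gamma$ starts at $w_0=0$ and computes
\[
w_t=w_{t-1}-\gamma(\ip{w_{t-1},x_t}-y_t)x_t,\qquad t=1,\dots,N.
\]
It returns the average of the iterates with $t>N/2$.

\subsection{Local SGD and batch estimators}

An i.i.d.\ sample $D$ of size $n=MN$ is divided into blocks $D_1,\dots,D_M$ of size $N\ge2$. The DSGD estimator $\wsgd$ is the uniform average of the $M$ local SGD outputs. The empirical risk on node $m$ is the quadratic function
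\[
\hat L_m(w)=\frac1{2N}\sum_{(x,y)\in D_m}(y-\ip{w,x})^2,
\]
which we identify with its coefficients.

\begin{definition}[Batch Estimator]\label{def:batch}
A possibly randomized estimator $\hat w$ is a \emph{batch estimator} if
\[
\E[\hat w\mid D]=\frac1M\sum_{m=1}^M F_m(\hat L_m)
\]
for measurable $\cH$-valued maps $F_m$. The maps may depend on $M$, $N$ and the model class, but not on $P$.
\end{definition}

No linearity, continuity or computability is required. The definition includes:
\begin{itemize}
\item minimizers of $\hat L_m+\Omega$ for any penalty $\Omega$, all spectral methods, minimum norm interpolation, and posterior means under a Gaussian likelihood;
\item full-batch optimizers in any parameterization, with any tuning or stopping rule based on $\hat L_m$, such as generalized cross-validation;
\item SGD that samples from $D_m$ \emph{with replacement}, as in \cite{LC18}, since its conditional mean is gradient descent on $\hat L_m$.
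\end{itemize}
Deterministic weights of either sign can be absorbed into the $F_m$. The definition excludes one-pass SGD and other methods that distinguish between the local samples, such as the jackknife.

\section{MAIN RESULTS}\label{sec:main}

We begin with the model assumptions.

\begin{assumption}[Fourth Moment Condition]\label{ass:mom}
$\E[\|x\|^2\,x\otimes x]\preceq\kappa^2H$.
\end{assumption}

This holds if $\|x\|\le\kappa$. It also follows from the fourth moment condition of \cite{Zou21a,NKM22}, with $\kappa^2=\tau\tr H$ in their notation. Taking traces and using Jensen's inequality gives $\tr H\le\kappa^2$.

\begin{assumption}[Noise Condition]\label{ass:noise}
$\E[\epsilon^2\,x\otimes x]\preceq\sigma^2H$.
\end{assumption}

\begin{assumption}[Well-Specified Noise]\label{ass:well}
The noise $\epsilon$ is independent of $x$ and Gaussian with mean zero and variance $\sigma^2$.
\end{assumption}

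Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H$, and let $\cN(\lambda)=\tr[H(H+\lambda)^{-1}]$ be the effective dimension.

\begin{definition}
Fix $s\ge\frac12$, $a\ge1$ and $\sigma\ge0$. The class $\cP(s,a)$ consists of the laws that satisfy Assumption \ref{ass:mom} with $\kappa=1$, Assumption \ref{ass:well}, and
\[
w^*=H^{s-1/2}g\ \text{ with }\ \|g\|\le1,\qquad \lambda_j\le j^{-a}\ \text{ for all }j.
\]
\end{definition}

Since $\tr H\le1$, the eigenvalue condition is automatic for $a=1$. For every $a\ge1$ we have $\cN(\lambda)\lesssim\lambda^{-1/a}$.

\subsection{Upper Bounds}

The first bound is a variant of known estimates \cite{DB16,Jain18,NKM22}. We prove it for completeness.

\begin{proposition}[DSGD Upper Bound]\label{prop:sgd}
Under Assumptions \ref{ass:mom} and \ref{ass:noise}, for $0<\gamma\le\kappa^{-2}$,
\[
\cR(\wsgd,P)\le\|(I-\gamma H)^{N/2}w^*\|_H^2+48\,(\sigma^2+\kappa^2\|w^*\|^2)\,\frac{\cN(1/(\gamma N))}{n}.
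\]
\end{proposition}

The second bound serves to show that our lower bound is tight. Set $p=\lceil s\rceil$. Local \emph{iterated ridge regression} starts at $w^{(0)}=0$, lets $w^{(j)}$ minimize $\hat L_m(w)+\frac\lambda2\|w-w^{(j-1)}\|^2$, and returns $w^{(p)}$. The average $\hat w^{\rm IR}$ of these outputs is a batch estimator.

\begin{proposition}[Batch Upper Bound]\label{prop:ridge}
For $P\in\cP(s,a)$ and $1/N\le\lambda\le1$,
\[
\cR(\hat w^{\rm IR},P)\lesssim\lambda^{2s}+\frac{\cN(\lambda)}n+\mathbf 1_{\{s>1\}}\frac{(\lambda\cN(\lambda))^{\min\{2s-2,\,1\}}}{N^2}.
\]
\end{proposition}

\subsection{Lower Bound}

Our main result involves the exponent
\begin{equation}\label{eq:beta}
\beta=\min\Big\{2s,\ \ 2s-\frac{2s-2}{a},\ \ 2a\Big\}.
\end{equation}
Note that $\beta<2s$ if and only if $s>1$, and that $\beta=2\min\{s,1\}$ for $a=1$.

\begin{theorem}[Lower Bound for All Batch Estimators]\label{thm:lower}
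There are an absolute constant $C_0$ and a constant $c=c(s,a)>0$ such that, for every $\sigma\ge0$ and $N\ge(C_0\log n)^a$, every batch estimator satisfies
\[
\sup_{P\in\cP(s,a)}\cR(\hat w,P)\ \ge\ c\,N^{-\beta}.
\]
The supremum may be restricted to laws for which $w^*$ is a leading eigenvector of $H$. If we also require $\|x\|\le1$ almost surely, the bound holds with an additional factor $(\log n)^{-2s}$.
\end{theorem}

The proof rests on an ambiguity of the square loss: $j$ observations at a point $z$ look like one observation at $\sqrt j\,z$ together with $j-1$ observations at the origin. A batch method therefore cannot tell repeated inputs from large ones. We use this to build two priors on $\cP(s,a)$, one with about twice as many input directions as the other. Up to a negligible event, they induce the same law of $\hat L_m$. Yet they call for different amounts of extrapolation to the directions that the node has not seen. The resulting error has the same mean on every node and survives averaging. In contrast, the mean of one-pass SGD is gradient descent on $L$ for every design.

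\subsection{Rates of convergence and number of nodes}

Let $\sigma>0$ and $\lambda_*=n^{-a/(2as+1)}$. The minimax rate over $\cP(s,a)$, among all estimators, is $\lambda_*^{2s}$. We run DSGD with $\gamma=\min\{1,1/(\lambda_*N)\}$ and write
\[
\cR^{\rm SGD}=\sup_{P\in\cP(s,a)}\cR(\wsgd,P),\qquad
\cR^{\rm batch}=\inf_{\hat w\ \rm batch}\ \sup_{P\in\cP(s,a)}\cR(\hat w,P).
\]
Throughout this subsection, $N\ge(C_0\log n)^a$.

\begin{corollary}[No Decay Condition]\label{cor:trace}
For $a=1$,
\[
\cR^{\rm batch}\simeq n^{-\frac{2s}{2s+1}}+\Big(\frac Mn\Big)^{2\min\{s,1\}},\qquad
\cR^{\rm SGD}\lesssim n^{-\frac{2s}{2s+1}}+\Big(\frac Mn\Big)^{2s}.
\]
For $s>1$, some batch estimator attains the minimax rate if and only if $M\lesssim n^{\frac{s+1}{2s+1}}$. DSGD attains it whenever $M\lesssim n^{\frac{2s}{2s+1}}$.
\end{corollary}

For example, take $s=2$ and $M\simeq n^{4/5}$. DSGD has the optimal risk $n^{-4/5}$, while the best batch estimator has risk of order $n^{-2/5}$. As $s\to\infty$, the two exponents for $M$ tend to $1$ for DSGD and to $\frac12$ for batch estimators.

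\begin{corollary}[Polynomial Decay]\label{cor:poly}
Let $a\ge1$ and $M\simeq n\lambda_*$. Then
\[
\cR^{\rm SGD}\simeq\lambda_*^{2s},\qquad \cR^{\rm batch}\gtrsim\lambda_*^{\beta},
\]
and $\cR^{\rm batch}\simeq\lambda_*^\beta$ if $s\le\frac32$ or $a=1$. In particular, batch estimators match DSGD at this number of nodes if and only if $s\le1$.
\end{corollary}

\subsection{Discussion}

{\bf Comparison to a single machine.} For $M=1$, batch methods attain the minimax rate for every $s$ (see \cite{BM16}), so the gap is created by parallelization. Under Assumption \ref{ass:well} and for a fixed design law, $\hat L_m$ is sufficient for $w^*$. Conditioning local SGD on $\hat L_m$ then preserves its mean and reduces its variance. But the resulting map depends on the design law, and Theorem \ref{thm:lower} shows that this dependence cannot be removed.

\medskip\noindent
{\bf Comparison to distributed learning in RKHSs.} For bounded kernels and $M=n^\alpha$, the sufficient condition in \cite{BM16} is $\alpha<\min\{a(2s-1),a+1\}/(2as+1)$. For $s\le1$, Lin and Cevher \cite{LC18} obtain optimal rates up to logarithms for every $\alpha<1-a/(2as+1)$, which is the exponent of DSGD. They note that their guarantee saturates for $s>1$. The bounded case of Theorem \ref{thm:lower} shows that their condition cannot extend to any $s>1$, for any batch method. It also separates sampling with replacement from a single pass by a polynomial factor.

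\medskip\noindent
{\bf Comparison to other separations.} SGD is known to outperform gradient descent and regularized empirical risk minimization for specially constructed convex losses \cite{AKL21,SSK21}. For least squares, \cite{Wu25} gives instances on which SGD polynomially outperforms gradient descent. Our separation is for the square loss and holds against arbitrary functions of the empirical risk.

\medskip\noindent
{\bf Scope.} The lower bound is a worst-case statement about averaging over equal splits. It does not cover nonlinear aggregation, additional unlabeled data, or a restriction to Gaussian designs. When both $a>1$ and $s>1$, we prove a polynomial gap but do not determine the exact maximal $M$ for batch estimators.

\section{COMPARISON OF DSGD AND MINIBATCH METHODS}\label{sec:mini}

We now ask how finely a node has to divide its data. Let $N=qb$ and split each $D_m$ into $q$ consecutive minibatches of size $b$, with empirical risks $\hat L_{m,1},\dots,\hat L_{m,q}$.

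\begin{definition}[Minibatch Estimator]
A \emph{$q$-minibatch estimator} is defined as in Definition \ref{def:batch}, with $F_m(\hat L_m)$ replaced by $F_m(\nabla\hat L_{m,1},\dots,\nabla\hat L_{m,q})$.
\end{definition}

Here $F_m$ receives the entire gradient maps. It may run any number of epochs over these minibatches and use momentum, variance reduction or second order steps. DSGD is an example with $b=1$.

As in the upper bound of \cite{NKM22}, we now allow misspecified noise. For $d\ge1$ and $0<\mu\le\frac1{20}$, let $\cQ(d,\mu)$ be the class of laws on $\R^d\times\R$ such that $\E\exp(\|x\|^2+y^2)\le2$ and all nonzero eigenvalues of $H$ are at least $\mu$.

\begin{theorem}[Lower Bound for All Minibatch Estimators]\label{thm:mini}
For all $M$, $q$ and $b$, every $q$-minibatch estimator satisfies
\[
\sup_{P\in\cQ(d,\mu)}\cR(\hat w,P)\ \ge\ 10^{-5}\,(64\,b)^{-2q}.
\]
\end{theorem}

We show that the mean of every such estimator, as a function of $P$, solves one fixed linear differential equation of order $q+1$, which $w^*$ does not solve. This is a quantitative relative of Halmos' observation that a functional of degree $q+1$ has no unbiased estimator based on $q$ observations \cite{Hal46}.

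\begin{corollary}[Minibatch Hierarchy]\label{cor:mini}
Over $\cQ(d,\mu)$ the following hold.
\begin{enumerate}
\item For fixed $q$, the minimax risk of $q$-minibatch estimators is of order $n^{-1}+(M/n)^{2q}$, with constants depending on $q,d,\mu$. The optimal rate $n^{-1}$ is attainable if and only if $M\lesssim n^{1-1/(2q)}$.
\item DSGD with $\gamma=\mu/2$ attains the rate $n^{-1}$ for $M\le cn/\log n$, where $c=c(\mu)>0$.
\item If $M\gtrsim n/\log n$ and a sequence of minibatch estimators attains the rate $n^{-1}$, then its batch sizes are bounded.
\end{enumerate}
\end{corollary}

The upper bound in the first part is the classical generalized jackknife \cite{SGO71}, and a first order correction of this kind was used for one-shot averaging in \cite{ZDW13}. What is new is that nothing better can be done with $q$ minibatches. For $q=1$, the familiar limit of $\sqrt n$ nodes for averaged empirical risk minimizers \cite{ZDW13,RN16} thus applies to every method based on full-batch gradients.

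\section{Summary}

In one-shot averaging for least squares, no function of the local empirical risk can replace a single pass of SGD. All such methods saturate at source exponent one, even under Gaussian noise. Under misspecification, the number of minibatches determines the number of usable nodes. The exact limit for batch estimators when $a>1$ and $s>1$, and the minibatch hierarchy in the well-specified model, are not settled here.

\appendix

\section{PROOFS SECTION 3 (BOUNDS FOR DSGD AND BATCH ESTIMATORS)}

\subsection{Proofs Upper Bounds}

The average of $M$ independent copies of a local estimate $W$ has risk
\[
\|\E W-w^*\|_H^2+\frac1M\E\|W-\E W\|_H^2.
\]
It therefore suffices to bound the bias and variance on one node.

\begin{proof}[Proof of Proposition \ref{prop:sgd}]
The error $\eta_t=w_t-w^*$ satisfies
\[
\eta_t=(I-\gamma H)\eta_{t-1}+\gamma\xi_t,\qquad \xi_t=(H-x_t\otimes x_t)\eta_{t-1}+\epsilon_tx_t,
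\]
and the $\xi_t$ are martingale differences. Thus $\E\eta_t=-(I-\gamma H)^tw^*$. Since $0\preceq\gamma H\preceq I$, this gives the bias term.

Write $\eta_t=\eta_t'+\eta_t''$ with $\eta_0'=-w^*$, $\eta_0''=0$ and
\[
\eta_t'=(I-\gamma x_t\otimes x_t)\eta_{t-1}',\qquad
\eta_t''=(I-\gamma x_t\otimes x_t)\eta_{t-1}''+\gamma\epsilon_tx_t.
\]
Assumption \ref{ass:mom} gives $\E(I-\gamma x\otimes x)^2\preceq I-\gamma H$, so $\E\|\eta_t'\|^2\le\|w^*\|^2$. Since $\E\eta_t''=0$, induction also gives
\[
\E[\eta_t''\otimes\eta_t'']\preceq\gamma\sigma^2(I-\gamma H)+\gamma^2\sigma^2H=\gamma\sigma^2I.
\]
Hence $\E[\eta_t\otimes\eta_t]\preceq2(\|w^*\|^2+\gamma\sigma^2)I$, and
\[
\E[\xi_t\otimes\xi_t]\preceq\E\big[(\epsilon_t-\ip{x_t,\eta_{t-1}})^2x_t\otimes x_t\big]\preceq VH,\qquad V=6\sigma^2+4\kappa^2\|w^*\|^2.
\]
The centered tail average equals $\sum_{k\le N}A_k\xi_k$, where
\[
A_k=\frac{\gamma}{\lceil N/2\rceil}\sum_{N/2<t\le N,\ t\ge k}(I-\gamma H)^{t-k}.
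\]
The eigenvalue of $HA_k$ corresponding to $\lambda_j$ is at most $\frac2N\min\{\gamma N\lambda_j,1\}$. Since $\min\{u,1\}^2\le2u/(1+u)$, the local variance is at most $8V\cN(1/(\gamma N))/N$.
\end{proof}

For the second proposition, let $\hat H=\frac1N\sum_ix_i\otimes x_i$ and
\[
\Delta=H-\hat H,\quad R=(H+\lambda)^{-1},\quad \hat R=(\hat H+\lambda)^{-1},\quad Q=\lambda R,\quad \hat Q=\lambda\hat R.
\]
Put $\rho=\lambda\cN(\lambda)\le1$. The first inequality below is of the type used in \cite{MR22}.

\begin{lemma}\label{lem:res}
Let $\kappa=1$ and $\lambda\ge1/N$. Then $\E\hat R\preceq6R$, and for every $u\in\cH$,
\[
\E\|\Delta u\|^2\le\frac{\|u\|_H^2}N,\qquad
\E\|\hat Q\Delta u\|^2\le\frac{12\rho\|u\|^2}N,\qquad
\E\big[\tr(H\hat R)\|\Delta u\|^2\big]\le\frac{12\cN(\lambda)\|u\|_H^2}N.
\]
\end{lemma}

\begin{proof}
The bound on $\E\|\Delta u\|^2$ follows from independence and Assumption \ref{ass:mom}. For an index set $J$ with $|J|\ge N/3$, let $\hat R_J=(\frac1N\sum_{i\in J}x_i\otimes x_i+\lambda)^{-1}\succeq\hat R$. We have
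\[
\ip{u,\hat R_Ju}=\min_{c\in\R^J}\Big\{N|c|^2+\lambda^{-1}\Big\|u-\sum_{i\in J}c_ix_i\Big\|^2\Big\}.
\]
Take $h=Ru$ and $c_i=\ip{x_i,h}/|J|$. Since $u-Hh=\lambda h$,
\[
\E\ip{u,\hat R_Ju}\le\frac{N}{|J|}\|h\|_H^2+\lambda\|h\|^2+\frac{\|h\|_H^2}{\lambda|J|}\le6\ip{u,Ru}.
\]
Now partition the indices into $J_1,J_2$, both of size at least $N/3$, and write $\Delta=\Delta_1+\Delta_2$ with $\Delta_k=\frac1N\sum_{i\in J_k}(H-x_i\otimes x_i)$. Then $\Delta_k$ is independent of $\hat R_{J_{3-k}}$. Using $\hat Q^2\preceq\lambda\hat R$, we get
\[
\E\|\hat Q\Delta u\|^2\le12\lambda\sum_k\E\|\Delta_ku\|_R^2\le\frac{12\lambda}N\E\big[\ip{x,u}^2\|x\|_R^2\big]\le\frac{12\rho\|u\|^2}N.
\]
In the same way, $\E[\tr(H\hat R)\|\Delta u\|^2]\le12\cN(\lambda)\sum_k\E\|\Delta_ku\|^2$, which gives the last bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ridge}]
With $\hat e=\frac1N\sum_i\epsilon_ix_i$, the local error is
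\[
w^{(p)}-w^*=-\hat Q^pw^*+\sum_{j=0}^{p-1}\hat Q^j\hat R\hat e.
\]
From $\hat Q-Q=\hat Q\Delta R$ we obtain
\begin{equation}\label{eq:tele}
\hat Q^j-Q^j=\sum_{i=1}^j\hat Q^i\Delta RQ^{j-i}.
\end{equation}
Set $u_i=RQ^{p-i}w^*$ and note that $\lambda\|u_i\|_H^2\le1$.

\emph{Variance.} The noise term is centered given the inputs. Its mean squared $H$-norm is at most $p^2\sigma^2\E\tr(H\hat R)/N\lesssim\cN(\lambda)/N$. Moreover, $\|H^{1/2}\hat Q\|^2\le\lambda\tr(H\hat R)$. So \eqref{eq:tele} and Lemma \ref{lem:res} give $\E\|(\hat Q^p-Q^p)w^*\|_H^2\lesssim\cN(\lambda)/N$.

\emph{Bias.} We have $\|Q^pw^*\|_H\le\lambda^s$. For the remainder we use a second order expansion, in the spirit of \cite{LGZ17}. Let $\|h\|=1$. Applying \eqref{eq:tele} twice and using $\E\Delta=0$,
\begin{align*}
\ip{H^{1/2}h,\E(\hat Q^p-Q^p)w^*}
&=\sum_{i=1}^p\E\ip{(\hat Q^i-Q^i)H^{1/2}h,\Delta u_i}\\
&=\sum_{i=1}^p\sum_{l=1}^i\E\ip{\Delta RQ^{i-l}H^{1/2}h,\hat Q^l\Delta u_i}.
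\end{align*}
Since $\|RQ^{i-l}H^{1/2}h\|_H\le1$, Cauchy--Schwarz yields
\[
\|\E(\hat Q^p-Q^p)w^*\|_H^2\lesssim N^{-1}\max_i\E\|\hat Q\Delta u_i\|^2.
\]
If $s\le1$, then $\|u_i\|_H^2\le\lambda^{2s-2}$, and the right side is at most $\lambda^{2s-2}/N^2\le\lambda^{2s}$. If $s>1$, split $u_i$ into its components on eigenvalues below and above $\rho$. Apply the first displayed bound of Lemma \ref{lem:res} to the former and the second to the latter. This gives
\[
N\,\E\|\hat Q\Delta u_i\|^2\lesssim\sup_{0<t\le1}t^{2s-3}\min\{t,\rho\}\le\rho^{\min\{2s-2,\,1\}}.\qedhere
\]
\end{proof}

\subsection{Proofs Lower Bound}

\subsubsection{Reduction to one node}

\begin{lemma}\label{lem:avg}
Let $Z_m$ be the same statistic computed on each $D_m$. Suppose that $\E[\hat w\mid D]=\frac1M\sum_mF_m(Z_m)$, and set $F=\frac1M\sum_mF_m$. If $\E(\ip{\hat w,v}-B)^2\le\delta_0^2$ for some $v\in\cH$ and $B\in\R$, then $T=\ip{F(Z_1),v}$ satisfies
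\[
|\E T-B|\le\delta_0,\qquad \E(T-B)^2\le M\delta_0^2.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, independence of the nodes and convexity of the variance,
\[
\delta_0^2\ge(\E T-B)^2+\frac1{M^2}\sum_m\Var\ip{F_m(Z_1),v}\ge(\E T-B)^2+\frac{\Var T}M.\qedhere
\]
\end{proof}

\subsubsection{The hard instances}

Fix an integer $K\le N/4$ with $K=1$ or $K\ge\frac{C_0}8\log n$. For the first claim of Theorem \ref{thm:lower}, set $j_{\max}=\infty$ and $\alpha^2=\frac15$. For bounded inputs, set $j_{\max}=\lceil\log_2(16n)\rceil$ and $\alpha^2=1/(2j_{\max})$. Define
\[
r^2=\min\{1,N(2K)^{-a}\},\qquad h_0=\frac K{8N},\qquad B=\alpha^{2s}h_0^{s-1/2}.
\]
Let $e_0,\dots,e_{2K}$ be orthonormal, with span $\cH_0$, and put $z_c=\alpha(e_0+re_c)$ for $1\le c\le2K$. We use the two weight sequences
\[
\nu^+_j=\frac{2^{-j}}j,\qquad \nu^-_j=\frac{2^{-j}-3^{-j}}j,\qquad 1\le j\le j_{\max}.
\]
Call a triple $(k,\nu,t)$ \emph{admissible} if $t\in[N/2,2N]$ and one of the following holds:
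\begin{itemize}
\item $\nu=\nu^+$, and the integer $k$ is zero or lies in $[K/2,2K]$;
\item $\nu=\nu^-$ and $k=2K$.
\end{itemize}
For an admissible triple and an orthogonal map $U$ of $\cH_0$, define a law $P_{U,k,\nu,t}$ as follows. For each $c\le k$ and each $j$, let
\[
x=\sqrt j\,Uz_c\quad\text{with probability }\nu_j/t.
\]
These probabilities sum to at most $(4K/N)\log2<1$. Otherwise $x=0$. We call $c$ the \emph{type} and $j$ the \emph{multiplier} of a nonzero sample. The output follows Assumption \ref{ass:well} with
\[
w^*=\frac{B}{\alpha^2(k+r^2)}\sum_{c\le k}Uz_c,\qquad\text{so that }\ip{w^*,Uz_c}=B\text{ for all }c\le k.
\]

\begin{lemma}\label{lem:class}
For $k\ge1$ we have $P_{U,k,\nu,t}\in\cP(s,a)$, and $w^*$ is a leading eigenvector of $H$. If $j_{\max}<\infty$, then $\|x\|\le1$. Moreover, with $\bar z=\frac1k\sum_{c\le k}z_c$,
\begin{equation}\label{eq:coerc}
\|u\|_H^2\ge h_0\ip{u,U\bar z}^2\qquad\text{for all }u\in\cH.
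\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\nu=\sum_jj\nu_j\le1$ and $h=k\bar\nu/t$. Since $\nu_1^+=\frac12$ and $\nu_1^-=\frac16$, admissibility gives $h\ge h_0$. We have $H=\frac hk\sum_{c\le k}Uz_c\otimes Uz_c$, so \eqref{eq:coerc} follows from Jensen's inequality.

A sample with multiplier $j$ has $\|x\|^2\le2\alpha^2j$, which is at most one if $j_{\max}<\infty$. If $j_{\max}=\infty$, the ratio $\sum_jj^2\nu_j/\bar\nu$ equals $2$ for $\nu^+$ and $\frac52$ for $\nu^-$. In all cases Assumption \ref{ass:mom} holds with $\kappa=1$.

The Gram matrix of $z_1,\dots,z_k$ is $\alpha^2(\mathbf 1\mathbf 1^T+r^2I)$. Hence $w^*$ is a leading eigenvector, with $\lambda_1=\alpha^2h(1+r^2/k)\le\tr H\le1$. The other $k-1$ nonzero eigenvalues equal $\alpha^2\bar\nu r^2/t\le r^2/N\le(2K)^{-a}$. Finally, $\|w^*\|_H^2=hB^2$, so $g=\lambda_1^{1/2-s}w^*$ satisfies
\[
\|g\|^2=\lambda_1^{-2s}hB^2\le(h_0/h)^{2s-1}\le1.\qedhere
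\]
\end{proof}

\subsubsection{What the empirical risk reveals}

Fix a batch estimator whose risk is at most $\delta^2<\infty$ on all these laws with $k\ge1$. Put $\delta_0=\delta/\sqrt{h_0}$ and $F=\frac1M\sum_mF_m$. Draw $U$ from Haar measure, and then draw $N$ samples from $P_{U,k,\nu,t}$, with empirical risk $\hat L$.

Let $S_c$ be the sum of the multipliers of the samples of type $c$. Let $\cS=\{c:S_c>0\}$ and $\ell=|\cS|$. The \emph{profile} $\Pi$ is the multiset $\{S_c:c\in\cS\}$. Define
\[
v=\frac1{\ell+r^2}\sum_{c\in\cS}z_c,\qquad Y=\ip{F(\hat L),Uv},\qquad \tau_k=\frac{Bk}{k+r^2}.
\]

\begin{lemma}\label{lem:profile}
The conditional law of $Y$ given $\Pi$ does not depend on $(k,\nu,t)$. For every admissible triple,
\begin{equation}\label{eq:Y}
|\E Y-\tau_k|\le\delta_0,\qquad \E(Y-\tau_k)^2\le M\delta_0^2.
\end{equation}
\end{lemma}

\begin{proof}
Condition on all types and multipliers. For $c\in\cS$, consider the vector in $\R^N$ with entry $\sqrt{j_i/S_c}$ at each sample $i$ of type $c$, where $j_i$ is its multiplier, and zero elsewhere. These vectors are orthonormal. Completing them to a basis and expanding the residual vector in it gives
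\[
2N\hat L(w)=\sum_{c\in\cS}\Big(\sqrt{S_c}\,\big(B-\ip{w,Uz_c}\big)+\sigma G_c\Big)^2+\sigma^2\chi.
\]
Here the $G_c$ are standard Gaussian, $\chi$ is chi-squared with $N-\ell$ degrees of freedom, and these variables and $U$ are independent. Permuting $e_1,\dots,e_{2K}$ is an orthogonal map. So $(Uz_c)_{c\in\cS}$, in any order, has the law of $(Uz_1,\dots,Uz_\ell)$. The conditional law of $(\hat L,Uv)$ thus depends only on $\Pi$, which proves the first claim.

If $k=0$, then $Y=0=\tau_0$. Let $k\ge1$ and $T=\ip{F(\hat L),U\bar z}$. By \eqref{eq:coerc} and Lemma \ref{lem:avg},
\[
|\E T-B|\le\delta_0,\qquad \E(T-B)^2\le M\delta_0^2,
\]
first for each fixed $U$ and hence after integrating over $U$. For $c\in\cS$ we have $\ip{v,z_c}=\alpha^2$ and $\ip{\bar z,z_c}=\alpha^2(1+r^2/k)$. Therefore
\[
\bar z=(1+r^2/k)\,v+z^\perp,\qquad z^\perp\perp\operatorname{span}\{z_c:c\in\cS\}.
\]
Let $O$ be the identity on this span and minus the identity on its orthogonal complement in $\cH_0$. Given the types, multipliers and noise, $UO$ is again Haar distributed. Replacing $U$ by $UO$ leaves the data and $Uv$ unchanged and reverses $Uz^\perp$. Consequently $(1+r^2/k)Y$ is the average of two random variables that both have the law of $T$. It has the same mean as $T$ and no larger mean squared distance from $B$. Dividing by $1+r^2/k$ gives \eqref{eq:Y}.
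\end{proof}

\subsubsection{Two priors with the same profile}

We use the method of two priors (see \cite{Tsy09}) and the classical compound Poisson representation of the geometric law \cite{Que49}. Consider two experiments:
\begin{itemize}
\item[$(+)$] $\nu=\nu^+$, and $k$ is binomial with parameters $2K$ and $\frac12$;
\item[$(-)$] $\nu=\nu^-$ and $k=2K$.
\end{itemize}
In each, place disjoint intervals $I_{c,j}$ of length $\nu_j$, for $c\le k$, inside $[0,N/2)$. Take an independent Poisson process of rate one on $[0,\infty)$ and let $t$ be its $(N+1)$-st point. Set
\[
S_c=\sum_jj\cdot\#\{\text{points in }I_{c,j}\},
\]
and let $\Pi^\pm$ be the resulting profile.

\begin{lemma}\label{lem:pois}
Conditionally on $(k,t)$, if $(k,\nu,t)$ is admissible, $\Pi^\pm$ is distributed as the profile of $N$ samples from $P_{U,k,\nu,t}$. Unconditionally, $\Pi^+$ and $\Pi^-$ have the same law if $j_{\max}=\infty$. Otherwise their total variation distance is at most $1/(16M)$.
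\end{lemma}

\begin{proof}
Given $t$, the first $N$ points form an i.i.d.\ uniform sample from $[0,t]$. If $t\ge N/2$, each of them falls into $I_{c,j}$ with probability $\nu_j/t$, and no later point does. This proves the first claim.

Given only $k$, the $S_c$ are i.i.d.\ with generating function $f_\pm(z)=\exp\sum_j\nu^\pm_j(z^j-1)$. For $j_{\max}=\infty$,
\[
f_+(z)=\frac1{2-z},\qquad f_-(z)=\frac{3-z}{2(2-z)}=\frac12+\frac12f_+(z).
\]
Thus $\Pi^-$ can be generated by keeping each of $2K$ types with probability $\frac12$ and giving the kept types independent totals with generating function $f_+$. This is exactly how $\Pi^+$ is generated.

Truncation at $j_{\max}$ changes each of the two laws by at most $2K\sum_{j>j_{\max}}2^{-j}$ in total variation. The two changes add up to at most $N2^{-j_{\max}}\le1/(16M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Couple the experiments so that $\Pi^+=\Pi^-$ with probability at least $1-1/(16M)$. Generate $Y^\pm$ from $\Pi^\pm$ by the conditional law of Lemma \ref{lem:profile}, using the same independent randomness for both. Then $Y^+=Y^-$ whenever the profiles agree. From now on, $k$ denotes the binomial variable of experiment $(+)$.

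Let $A^\pm$ be the event that the triple of experiment $(\pm)$ is admissible, and let $A=A^+\cap A^-\cap\{\Pi^+=\Pi^-\}$. In each experiment $t$ is a sum of $N+1$ standard exponentials, so $\Pr(t\notin[N/2,2N])$ is exponentially small in $N$. The probability that $0<k<K/2$ is zero for $K=1$, and at most $e^{-K/4}$ by Hoeffding's inequality. For a sufficiently large absolute $C_0$, we conclude that $\Pr(A^c)\le1/(4M)$.

The event $A^+$ is determined by $(k,t)$. Conditioning on $(k,t)$ and using \eqref{eq:Y} gives
\[
\big|\E[(Y^+-\tau_k)\mathbf 1_{A^+}]\big|\le\delta_0,\qquad \E[(Y^+-\tau_k)^2\mathbf 1_{A^+}]\le M\delta_0^2.
\]
By Cauchy--Schwarz on $A^+\setminus A$, it follows that $|\E[(Y^+-\tau_k)\mathbf 1_A]|\le\frac32\delta_0$. Likewise $|\E[(Y^--\tau_{2K})\mathbf 1_A]|\le\frac32\delta_0$. Since $Y^+=Y^-$ on $A$,
\[
\E[(\tau_{2K}-\tau_k)\mathbf 1_A]\le3\delta_0.
\]
The integrand is nonnegative. On $A\cap\{k\le K\}$, which has probability at least $\frac14$, it is at least
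\[
\tau_{2K}-\tau_K=\frac{Br^2K}{(2K+r^2)(K+r^2)}\ge\frac{Br^2}{6K}.
\]
Hence $\delta_0\ge Br^2/(72K)$, that is,
\[
\delta^2\ \ge\ \alpha^{4s}\Big(\frac K{8N}\Big)^{2s}\frac{r^4}{(72K)^2}.
\]
Because $N\ge(C_0\log n)^a$, the following three choices of $K$ are allowed:
\[
\begin{array}{lll}
K=1, & r^2\ge2^{-a}, & \delta^2\gtrsim\alpha^{4s}N^{-2s};\\[2pt]
K=\lfloor N^{1/a}/4\rfloor,\quad & r^2=1, & \delta^2\gtrsim\alpha^{4s}N^{-2s+(2s-2)/a};\\[2pt]
K=\lfloor N/4\rfloor, & r^2\ge N^{1-a},\quad & \delta^2\gtrsim\alpha^{4s}N^{-2a}.
\end{array}
\]
The constants depend only on $s$ and $a$. The best of the three choices gives the exponent \eqref{eq:beta}. The factor $\alpha^{4s}$ is constant for $j_{\max}=\infty$ and of order $(\log n)^{-2s}$ in the bounded case.
\end{proof}

\subsection{Proofs Rates of Convergence}

\begin{proof}[Proof of Corollaries \ref{cor:trace} and \ref{cor:poly}]
We first recall why no estimator beats $\lambda_*^{2s}$. Let $k=\lceil n^{1/(2as+1)}\rceil$ and let $x$ be uniform on $\{k^{(1-a)/2}e_j:1\le j\le k\}$. Then $H=k^{-a}I$ on the span of these vectors. Take $w^*\in\{\pm\omega\}^k$ with $\omega^2=c_1k^{-1-a(2s-1)}$ and $c_1=\min\{1,\sigma^2/4\}$. These laws lie in $\cP(s,a)$. For neighboring sign vectors, the Kullback--Leibler divergence of the samples is $2n\omega^2k^{-a}/\sigma^2\le\frac12$. Assouad's lemma \cite{Tsy09} bounds the worst-case risk from below by a multiple of $k^{1-a}\omega^2\simeq\lambda_*^{2s}$.

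Now let $\lambda=\max\{\lambda_*,1/N\}$, so that $\gamma=1/(\lambda N)$ and $\cN(\lambda)/n\lesssim\lambda_*^{2s}$. Since $\sup_{t>0}t^{2s}e^{-t/\lambda}\lesssim\lambda^{2s}$, Propositions \ref{prop:sgd} and \ref{prop:ridge} give
\[
\cR^{\rm SGD}\lesssim\lambda^{2s},\qquad
\cR^{\rm batch}\lesssim\lambda^{2s}+\mathbf 1_{\{s>1\}}\,\lambda^{(1-1/a)\min\{2s-2,\,1\}}N^{-2}.
\]
Theorem \ref{thm:lower} and the first paragraph give $\cR^{\rm batch}\gtrsim\lambda_*^{2s}+N^{-\beta}$. For $a=1$ the upper and lower bounds match, which proves Corollary \ref{cor:trace}. In Corollary \ref{cor:poly} we have $\lambda\simeq\lambda_*\simeq1/N$. It remains to note that $\beta=2s$ for $s\le1$, and that $\beta=2+(1-1/a)(2s-2)$ for $1<s\le\frac32$.
\end{proof}

\section{PROOFS SECTION 4 (MINIBATCH METHODS)}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:mini}]
\emph{Step 1: the instances.} All inputs will lie on the first coordinate axis, so we use scalar notation. Put $\ell=q+1$ and $\Theta=\prod_{i=1}^\ell[-4^{-i},4^{-i}]$. For $\theta\in\Theta$, define
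\[
f_\theta(z)=\exp\Big(\sum_{j\ge1}2^{-j}(z^j-1)+\sum_{i=1}^\ell\theta_i(z-1)^i\Big).
\]
The exponent equals $\sum_j\nu_j(z^j-1)$ with $\nu_j=2^{-j}+\sum_{i=j}^\ell(-1)^{i-j}\binom ij\theta_i$. Since
\[
\sum_{i\ge j}\binom ij4^{-i}=\tfrac43\,3^{-j}<2^{-j},
\]
we have $0<\nu_j<2^{1-j}$. So $f_\theta$ is the generating function of a compound Poisson variable $J$, with $\E J=2+\theta_1$. Let
\[
x=\sqrt{\frac{1+J}{20}},\qquad y=\frac1{\sqrt{20(1+J)}}.
\]
Then $xy=\frac1{20}$, $H=(3+\theta_1)/20\ge\frac1{20}$ and
\[
w^*(\theta)=\frac1{3+\theta_1}.
\]
Also $\E e^{x^2+y^2}\le\exp\big(\frac1{10}+\sum_j2^{1-j}(e^{j/20}-1)\big)<2$. These laws therefore belong to $\cQ(d,\mu)$.

\emph{Step 2: a differential equation.} The $q$ gradient maps of a node are determined by $S=(S_1,\dots,S_q)$, where $S_l$ is the sum of the variables $J$ in minibatch $l$. The generating function of $S$ is
\[
\Phi_\theta(z_1,\dots,z_q)=\prod_{l=1}^qf_\theta(z_l)^b=\Phi_0(z)\exp\Big(b\sum_{i=1}^\ell\theta_ip_i\Big),\qquad p_i=\sum_{l=1}^q(z_l-1)^i.
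\]
The elementary symmetric polynomial of degree $q+1$ in $q$ variables is zero. Written in power sums by Newton's identities, this says
\[
\sum_{\mathbf k}(-1)^{\ell-|\mathbf k|}\prod_{i=1}^\ell\frac{p_i^{k_i}}{i^{k_i}k_i!}=0.
\]
The sum runs over nonnegative integer vectors $\mathbf k$ with $\sum_iik_i=\ell$, and $|\mathbf k|=\sum_ik_i$. On $\Phi_\theta$, the operator $b^{-1}\partial_{\theta_i}$ acts as multiplication by $p_i$. Thus
\[
\cD=\sum_{\mathbf k}(-1)^{\ell-|\mathbf k|}\,b^{-|\mathbf k|}\prod_{i=1}^\ell\frac{\partial_{\theta_i}^{k_i}}{i^{k_i}k_i!}
\]
satisfies $\cD\Phi_\theta(z)=0$. The function $\Phi_\theta(z)$ is jointly analytic for all $\theta$ and $|z_l|<2$. Its Taylor coefficients $\pi_\theta(S)$ at $z=0$, which for $\theta\in\Theta$ are the probabilities of the values of $S$, therefore satisfy
\begin{equation}\label{eq:pde}
\cD\pi_\theta(S)=0.
\end{equation}
Only the term $k_1=\ell$ acts on $w^*$, so
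\begin{equation}\label{eq:target}
(-1)^\ell\,\cD w^*(\theta)=b^{-\ell}(3+\theta_1)^{-\ell-1}\ge b^{-q-1}4^{-q-2}\qquad\text{on }\Theta.
\end{equation}

\emph{Step 3: a test measure.} Let $\psi$ be the product measure on $\Theta$ whose $i$-th factor is the law of a sum of $\ell$ independent uniform variables on $[-4^{-i}/\ell,4^{-i}/\ell]$. The distributional derivative of one such uniform density is a signed measure of total variation $\ell4^i$. Hence, for $k\le\ell$, the $k$-th derivative of the $i$-th factor has total variation at most $(\ell4^i)^k$. It follows that there is a finite signed measure $\Lambda$ on $\Theta$ with $\int f\,d\Lambda=\int\cD f\,d\psi$ for every $f$ that is smooth near $\Theta$. With $\xi=\ell/b$, its total variation satisfies
\[
\|\Lambda\|\le4^\ell\sum_{\mathbf k}\frac{\xi^{|\mathbf k|}}{\prod_ii^{k_i}k_i!}
=4^\ell\,\frac{\xi(\xi+1)\cdots(\xi+q)}{\ell!}
\le\frac{4^\ell}b\binom{2q+1}q\le\frac{4^{2q+1}}b.
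\]
The equality follows by taking the coefficient of $t^\ell$ in $\exp(\xi\sum_it^i/i)=(1-t)^{-\xi}$. The next inequality uses $\xi\le q+1$.

\emph{Step 4: conclusion.} Suppose the risk is at most $\delta^2<\infty$ for all $\theta\in\Theta$. Since $H\ge\frac1{20}$, Lemma \ref{lem:avg} provides a statistic $T(S)$ with $\sup_\theta\E_\theta|T|<\infty$ and $|\E_\theta T-w^*(\theta)|\le\sqrt{20}\,\delta$. By Fubini's theorem and \eqref{eq:pde},
\[
\int\E_\theta T\,d\Lambda=\sum_ST(S)\int\cD\pi_\theta(S)\,d\psi=0.
\]
Together with \eqref{eq:target}, this gives
\[
b^{-q-1}4^{-q-2}\le\Big|\int\big(w^*(\theta)-\E_\theta T\big)\,d\Lambda\Big|\le\sqrt{20}\,\delta\,\frac{4^{2q+1}}b.
\]
Hence $\delta^2\ge(64b)^{-2q}/(20\cdot64^2)\ge10^{-5}(64b)^{-2q}$.
\end{proof}

\subsection{The Minibatch Hierarchy}

\begin{proof}[Proof of Corollary \ref{cor:mini}]
\emph{Part 1.} Theorem \ref{thm:mini} gives the lower bound of order $N^{-2q}$. The lower bound $1/n$ follows from the standard two-point argument, with $x=\frac14e_1$ and $y\in\{\pm\frac14\}$ equal to $\frac14$ with probability $\frac12\pm\frac1{4\sqrt n}$.

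For the upper bound, let $X=(x\otimes x,yx)$. On $\cQ(d,\mu)$ we have $\|H\|\le1$ and $\|\E[yx]\|\le1$, and each moment of $X$ is uniformly bounded. Choose a smooth, compactly supported function $h$ with $h(0)=0$ and $h(t)=1/t$ on $[\mu,1]$. The map $(A,v)\mapsto h(A)v$ is smooth on pairs consisting of a symmetric matrix and a vector. Multiply it by a smooth compactly supported cutoff that equals one for $\|A\|,\|v\|\le1$. The resulting map $\varphi$ has bounded derivatives of every order, and $\varphi(\E X)=w^*$.

Let $\bar X_k$ be the mean of the first $k$ local copies of $X$. Expand $\varphi(\bar X_k)$ around $\E X$ to order $2q-1$. The remainder has expectation $O(\E\|\bar X_k-\E X\|^{2q})=O(k^{-q})$. Each central moment of $\bar X_k$ of positive order is a polynomial in $1/k$ with bounded coefficients and no constant term. Therefore, uniformly over the class,
\[
\E\varphi(\bar X_k)=w^*+\sum_{j=1}^{q-1}c_j(P)\,k^{-j}+O(k^{-q}).
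\]
By Vandermonde's determinant, there are weights $\omega_1,\dots,\omega_q$ with $\sum_l\omega_l=1$ and $\sum_l\omega_ll^{-j}=0$ for $1\le j<q$. The local estimate $\sum_l\omega_l\varphi(\bar X_{lb})$ is a function of the $q$ gradient maps and has bias $O(b^{-q})$. Its variance is $O(1/b)$, because $\varphi$ is Lipschitz. The average over the nodes has risk $O(N^{-2q}+1/n)$.

\emph{Part 2.} Almost surely $x$ lies in the range of $H$, and $\E\|x\|^4\le2$. So Assumption \ref{ass:mom} holds with $\kappa^2=2/\mu$. Since $\|w^*\|\le1/\mu$, Assumption \ref{ass:noise} holds in the same way, with $\sigma$ depending only on $\mu$. Proposition \ref{prop:sgd} bounds the risk by a multiple of $e^{-\mu^2N/2}+d/n$. This is $O(1/n)$ for $N\ge2\mu^{-2}\log n$.

\emph{Part 3.} Here $N\le C\log n$ for some constant $C$. By Theorem \ref{thm:mini}, a risk of order $1/n$ requires $(2N/b)\log(64b)\ge\log n-O(1)$. Hence $b/\log(64b)\le2C+o(1)$, and $b$ is bounded.
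\end{proof}

\end{document}
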